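# Sharp Margin Convergence Rates for Adam on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adam is one of the most widely used optimizers in machine learning. On linearly separable data, full-batch Adam without its stabilizing constant approaches the maximum $\ell_\infty$-margin. The best known rate is $t^{-1/3}$, up to a logarithm, and no matching lower bound is known. In this paper, the margin gap is shown to be $O\big((1+\sum_{s<t}\eta_s^3)/\sum_{s<t}\eta_s\big)$ on every separable dataset, where $\eta_s$ are the step sizes. For $\eta_t\propto t^{-a}$ the exponent is $\min\{2a,1-a\}$, whose best value is $2/3$. A dataset with three examples shows that this exponent cannot be improved. For $a>1/3$ the lower bound matches up to a constant. For $a\le1/3$ it matches up to a logarithm, almost surely, once the steps are randomly perturbed by an arbitrarily high power of $\eta_t$. The cubic term is absent for sign descent, Signum and Lion, which reach the maximum margin at rate $O(1/t)$ with a small constant step size.

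## I. Introduction

A separable training set is fitted by many linear classifiers, and the optimizer decides which of them is learned. Gradient descent selects the classifier with the largest Euclidean margin [2]. Adam [1], run without the stabilizing constant in its denominator, maximizes the margin over the $\ell_\infty$ ball instead [3]. Since training is finite, it matters how quickly this preference takes effect and how it depends on the step size.

Existing analyses compare each Adam step with an ideal step of sign descent and add up the errors. Two effects produce these errors. Some coordinates of the gradient keep changing sign, and Adam's two moving averages lag behind the gradient by different amounts. We show that neither effect accumulates at first order. Sign changes occur in coordinates that a suitable surrogate of the margin does not see. The lag changes the speed of all the other coordinates by a common amount, up to a telescoping term, and a common change of speed does not affect the normalized margin. What remains is a second-order effect: Adam moves slightly more slowly along a coordinate whose gradient fluctuates.

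The main results are the following.

1. On every separable dataset, the margin gap of Adam is $O\big((1+\sum\eta_s^3)/\sum\eta_s\big)$. This covers the exponential, logistic and multiclass cross-entropy losses. No uniqueness or general position assumption is made.
2. For sign descent, Signum [5] and Lion [6], the gap is $O(1/\sum\eta_s)$.
3. The term $1/\sum\eta_s$ is necessary for all these methods.
4. The cubic term is necessary for Adam, up to a logarithm, under very small random perturbations of the steps. With a nominally constant step $\eta$, Adam can then stay about $\eta^2$ below the maximum margin forever, while the sign methods converge to it.

Section I-A reviews earlier results, and Section II sets up the problem. The surrogate margin is constructed in Section III. Upper bounds are proved in Section IV and lower bounds in Section V. Section VI lists the remaining questions.

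### A. Prior Work

The closest work is that of Zhang, Zou and Cao [3], who study the same iteration as we do. Their bound has $\sum\eta_s^{3/2}$ where ours has $\sum\eta_s^3$. Fan, Schmidt and Thrampoulidis [4] extended it to multiclass data and proved the rate $t^{-1/2}\log t$ for normalized steepest descent with or without momentum. The table compares the rates, omitting logarithms.

| Method | Earlier bound [3], [4] | This paper |
|---|---|---|
| Adam, $\eta_t\propto t^{-a}$, $0<a<1$ | $t^{-\min\{a/2,\,1-a\}}$ | $t^{-\min\{2a,\,1-a\}}$ |
| Adam, best $a$ | $t^{-1/3}$ | $t^{-2/3}$ |
| Sign descent and Signum, best schedule | $t^{-1/2}$ | $t^{-1}$ |

The earlier bounds depend on the data through explicit quantities such as the dimension. Our constants come from a compactness argument, so the improvement concerns the rate on each fixed dataset.

Margin maximization by steepest descent was studied in [7]–[9]. For the Euclidean norm, Ji and Telgarsky [10] obtained the rate $1/t$ using the smoothness of the dual objective. The dual objective in our problem is not smooth. With a positive stabilizing constant, Adam eventually acquires the Euclidean bias [11]. Fan and Szepesvári [12] keep this constant, take $a\in(1/3,1]$, and bound the $\ell_\infty$-margin gap at times determined by the constant. Mini-batch steepest descent is analyzed in [13].

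Several of our tools have precedents. Lemma II.1 is a version of the moment estimates in [3], [4]. Lemma II.2 turns an inequality of Xie and Li [14] on Adam's average speed into a one-step identity. Its first-order term also appears in the backward error analysis of [15], and its variance term reflects the description of Adam in [16]. Our surrogate modifies the smooth margin [17] in its entropic dual form [18], [10]. Persistent oscillations of Adam were exhibited in [19].

### B. Notation

The $k$th coordinate of a vector $u_t$ is $u_{t,k}$. Squares, roots, signs, quotients and the product $\odot$ act coordinatewise. The probability simplex in $\mathbb R^n$ is $\Delta$, the Shannon entropy is $H$, and the Kullback–Leibler divergence is $\mathrm{KL}$.

Positive constants $c,C,C_1,C_2,\dots$ and those implicit in $O(\cdot)$ depend only on the data and the momentum parameters, unless stated otherwise. The constant $C_0$, and the time from which a statement "for large $t$" holds, may also depend on the initial point and the step sequence. So may the constants in displayed convergence rates. The values of $c,C,C_0$ can change from line to line.

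## II. Problem Formulation

Let $z_1,\dots,z_n\in\mathbb R^d$ be the rows of a matrix $Z$, and let $B=\max_i\|z_i\|_1$. In binary classification, $z_i$ is a feature vector multiplied by its label. Put
$$\mu(w)=\min_i z_i\cdot w,\qquad \gamma=\max_{\|w\|_\infty\le1}\mu(w).$$
We assume that $\gamma>0$ and fix a maximizer $w^*$. The loss is either
$$L(w)=\sum_i e^{-z_i\cdot w}\qquad\text{or}\qquad L(w)=\sum_{I\in\mathcal I}\log\Big(1+\sum_{i\in I}e^{-z_i\cdot w}\Big),$$
where $\mathcal I$ is a partition of $\{1,\dots,n\}$. Singleton groups give the logistic loss. One group per training point, with one row per incorrect class, gives the multiclass cross-entropy.

In both cases $g(w):=-\nabla L(w)=\sum_i a_i(w)z_i$. The weight $a_i(w)$ is $e^{-z_i\cdot w}$, divided in the second case by $1+\sum_{l\in I}e^{-z_l\cdot w}$ for the group $I\ni i$. Let $S(w)=\sum_i a_i(w)$. Each $\log a_i$, and hence $\log S$, is $2B$-Lipschitz for the $\ell_\infty$ norm. Therefore
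$$\|g(w')-g(w)\|_1\le B\,S(w)\big(e^{2B\|w'-w\|_\infty}-1\big).\tag{1}$$

Write $g_t=g(w_t)$, $S_t=S(w_t)$ and $h_t=g_t/S_t$. Gradients and their moving averages are zero at negative times. The iterations are
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\quad w_{t+1}=w_t+\alpha_tu_t.$$
*Adam* uses $u_t=m_t/\sqrt{v_t}$. A *sign method* uses
$$u_t=\operatorname{sign}\big(\beta_1m'_{t-1}+(1-\beta_1)g_t\big),\qquad m'_t=\beta_2m'_{t-1}+(1-\beta_2)g_t,$$
with any $\beta_1,\beta_2\in[0,1)$. This is Lion without weight decay. It reduces to Signum when $\beta_1=\beta_2$ and to sign descent when $\beta_1=0$.

**Definition II.1 (Margin Gap).** The margin gap at time $T$ is
$$\Gamma_T=\gamma-\frac{\mu(w_T)}{\|w_T\|_\infty}\ge0.$$

Our goal is to determine the decay of $\Gamma_T$. The following assumptions are in force throughout.

**Assumption 1.** There is a positive nonincreasing *nominal schedule* $\eta_t$ with $\sum_t\eta_t=\infty$, $\eta_{t+1}/\eta_t\to1$ and $\lim_t\eta_t<\eta_*$. The steps $\alpha_t$ are positive, and $|\alpha_t-\eta_t|\le\eta_t^3$ for large $t$.

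Here $\eta_*>0$ is a sufficiently small constant that depends on the data and on $\beta_1,\beta_2$. It imposes no restriction when $\eta_t\to0$. The basic case is $\alpha_t=\eta_t$. Adam's bias correction multiplies the step by $1+O(\beta_2^t)$, so it is covered as well.

**Assumption 2.** For Adam, $0\le\beta_1\le\beta_2<1$, $\beta_2>0$, and no coordinate of $g_0$ is zero.

The ordering of $\beta_1,\beta_2$ and the condition on $g_0$ are also assumed in [3].

### A. Adam vs Sign Descent

For Adam we use two auxiliary averages,
$$\hat v_t=\beta_1\hat v_{t-1}+(1-\beta_1)g_t^2,\qquad V_t=\beta_1V_{t-1}+(1-\beta_1)v_t.$$
The difference $\hat v_t-m_t^2$ is the variance of $(g_{t-j})_{j\ge0}$ under the weights $(1-\beta_1)\beta_1^j$. Comparing weights gives $m_t^2\le\hat v_t\le U^2v_t$, where $U^2=(1-\beta_1)/(1-\beta_2)$. Thus $\|u_t\|_\infty\le U$ for any sequence of gradients. For sign methods we set $U=1$.

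**Lemma II.1.** Let $\beta=\max\{\beta_1,\beta_2,1/2\}$. For large $t$, we have $S_t/S_{t-1}=1+O(\eta_t)$ and
$$\sum_{j\ge0}(j+1)\beta^j\|g_{t-j}-g_t\|_1^2=O(\eta_t^2S_t^2).\tag{2}$$

*Proof.* The first claim holds because $\log S$ is Lipschitz. Fix $\tau>0$ with $\beta e^{4\tau}<1$. From some time on, $\alpha_s\le2\eta_s\le2\eta_*$ and $\eta_s\le e^{\tau/2}\eta_{s+1}$. In particular $e^{\tau t}\eta_t\to\infty$. The finitely many earlier steps can therefore be absorbed, and for large $t$ and $j\le t$,
$$\|w_t-w_{t-j}\|_\infty\le U\min\{2je^{\tau j}\eta_t,\ 3\eta_*j\}.$$
Take $6BU\eta_*\le\tau$. By (1) and $e^r-1\le re^r$,
$$\|g_{t-j}-g_t\|_1\le CS_t\eta_t\,je^{2\tau j}.$$
This also holds for $j>t$, since then the left side is at most $BS_t$ and $e^{\tau j}\eta_t\ge1$. Squaring and summing proves (2). ∎

**Corollary II.1.** The following hold for large $t$ and every $k$.

(a) $u_{t,k}h_{t,k}=|h_{t,k}|+O(\eta_t)$. For a sign method, $u_{t,k}=\operatorname{sign}h_{t,k}$ whenever $|h_{t,k}|>C\eta_t$.

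(b) For Adam, each of $\sqrt{v_{t,k}}/S_t$, $\sqrt{V_{t,k}}/S_t$ and $\sqrt{V_{t-1,k}}/S_{t-1}$ equals $|h_{t,k}|+O(\eta_t)$. Also $\hat v_{t,k}-m_{t,k}^2=O(\eta_t^2S_t^2)$.

Moreover, $L(w_t)\to0$.

*Proof.* Each moving average above is an average of $g_{t-j}$ or $g_{t-j}^2$ with probability weights $\pi_j\le2(j+1)\beta^j$. By (2), $\sum_j\pi_j(g_{t-j,k}-g_{t,k})^2=O(\eta_t^2S_t^2)$. The Cauchy–Schwarz and Minkowski inequalities give
$$\sum_j\pi_jg_{t-j,k}=g_{t,k}+O(\eta_tS_t),\qquad\Big(\sum_j\pi_jg_{t-j,k}^2\Big)^{1/2}=|g_{t,k}|+O(\eta_tS_t).$$
This proves (b), and (a) for sign methods. For Adam, $u_t\sqrt{v_t}=m_t$ and $|u_{t,k}|\le U$ give $u_{t,k}|h_{t,k}|=h_{t,k}+O(\eta_t)$, which implies (a).

Since $\|h_t\|_1\ge h_t\cdot w^*\ge\gamma$, part (a) and (1) yield
$$L(w_{t+1})\le L(w_t)-\alpha_tS_t\big(\gamma-O(\eta_t)\big)\le L(w_t)-\tfrac\gamma2\alpha_tS_t.$$
Hence the loss is eventually decreasing and $S_t\to0$ along a subsequence. For either loss, $L\to0$ along any sequence on which $S\to0$. ∎

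We next describe Adam's speed exactly. Define
$$\kappa=\frac{\beta_2-\beta_1}{(1-\beta_1)(1-\beta_2)}\ge0,\qquad \rho_t=1+\kappa\log\frac{S_t}{S_{t-1}},\qquad \Psi_{t,k}=\kappa\log\frac{\sqrt{V_{t,k}}}{S_t}.$$
We call $\rho_t=1+O(\eta_t)$ the *common speed*. For $r>0$, let
$$\varphi(r)=\frac\kappa2\Big[\log\big(\beta_1+(1-\beta_1)r\big)-(1-\beta_1)\Big(1-\frac1r\Big)\Big].$$
Concavity of the logarithm and $\log r\ge1-1/r$ show that $\varphi\ge0$. Also $\varphi(1)=\varphi'(1)=0$.

**Lemma II.2.** For Adam and $t\ge1$,
$$|u_{t,k}|=\rho_t+\Psi_{t,k}-\Psi_{t-1,k}-D_{t,k},\tag{3}$$
where
$$D_{t,k}=\frac{(1-|u_{t,k}|)^2}{2}+\frac{\hat v_{t,k}-m_{t,k}^2}{2v_{t,k}}+\varphi\Big(\frac{v_{t,k}}{V_{t-1,k}}\Big)\ge0.\tag{4}$$

*Proof.* We omit $k$. Let $\kappa'=(1-\beta_1)\kappa$, so that $(1+\kappa')(1-\beta_2)=1-\beta_1$ and $\beta_1+\kappa'=\beta_2(1+\kappa')$. The sequence $A_t=(1+\kappa')v_t-\kappa'V_{t-1}$ satisfies
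$$A_t-\beta_1A_{t-1}=(1+\kappa')(v_t-\beta_2v_{t-1})=(1-\beta_1)g_t^2.$$
Hence $A_t=\hat v_t$. With $r=v_t/V_{t-1}$, we get $\hat v_t/v_t=1+\kappa'(1-1/r)$ and $V_t/V_{t-1}=\beta_1+(1-\beta_1)r$. Therefore
$$\frac{1+u_t^2}{2}=1+\frac\kappa2\log\frac{V_t}{V_{t-1}}-\varphi(r)-\frac{\hat v_t-m_t^2}{2v_t}.$$
The first two terms on the right sum to $\rho_t+\Psi_t-\Psi_{t-1}$. Subtracting $(1-|u_t|)^2/2$ from both sides gives (3). ∎

## III. Zero-Sum Game Formulation

The maximum margin is the value of a game in which one player chooses $w$ in the unit cube and the other chooses a distribution $q$ on the examples. Every $q\in\Delta$ satisfies
$$\|Z^\top q\|_1\ge(Z^\top q)\cdot w^*\ge\gamma.\tag{5}$$
The optimal distributions form the compact set $\mathcal P=\{q\in\Delta:\|Z^\top q\|_1=\gamma\}$. A classifier $w$ defines a distribution $p(w)$ with $p_i(w)\propto e^{-z_i\cdot w}$. For all $q\in\Delta$,
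$$q\cdot Zw-H(q)=-\log\sum_ie^{-z_i\cdot w}+\mathrm{KL}\big(q\,\|\,p(w)\big).\tag{6}$$
Minimizing over $q$ gives the smooth margin, whose gradient is $\bar h(w)=Z^\top p(w)$.

The map $\bar h$ is Lipschitz, and $L(w_t)\to0$ implies $a_i(w_t)=(1+o(1))e^{-z_i\cdot w_t}$. Hence
$$\bar h(w)=h_t+O(\eta_t)+o(1)\qquad\text{if }w=w_t+O(\eta_t).\tag{7}$$

An update can have the wrong sign in a coordinate where $\bar h$ is small but nonzero, and the smooth margin registers each such error. We modify it so that, near $\mathcal P$, its gradient vanishes exactly on these coordinates. The modification rewards optimal distributions $q$ for which $Z^\top q$ has many zeros.

**Lemma III.1.** For each $\epsilon>0$ there is $\omega(\epsilon)>0$ with the following property. Suppose that $p\in\Delta$ and $\mathcal K\subseteq\{1,\dots,d\}$ satisfy
$$\|Z^\top p\|_1\le\gamma+\omega(\epsilon),\qquad|(Z^\top p)_k|\le\omega(\epsilon)\quad(k\in\mathcal K).$$
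Then some $q\in\mathcal P$ has $\mathrm{KL}(q\|p)<\epsilon$ and $(Z^\top q)_k=0$ for all $k\in\mathcal K$.

*Proof.* Otherwise there are counterexamples $p^{(j)}$ with tolerances tending to zero. Pass to a subsequence on which $\mathcal K$ is fixed and $p^{(j)}\to q$. By (5), $q\in\mathcal P$, and $Z^\top q$ vanishes on $\mathcal K$. Since $\mathrm{KL}(q\|p^{(j)})\to0$, this is a contradiction. ∎

**Lemma III.2 (Surrogate Margin).** There are $\delta>0$ and $F:\mathbb R^d\to\mathbb R$, depending only on the data, such that $F\le\mu$ and the following holds. For each $w$ there is $y\in\mathbb R^d$ with
$$F(w)-F(w')\ge y\cdot(w-w')\qquad\text{for all }w',\tag{8}$$
and one of two cases occurs:

(A) $y=\bar h(w)$ and $\|y\|_1\ge\gamma+\delta$.

(B) $\|y\|_1=\gamma$, and whenever $y_k\ne0$ we have $\operatorname{sign}y_k=w_k^*$ and $w_k^*\bar h_k(w)\ge\delta$.

*Proof.* Set $\theta_d=1$. For $j=d-1,\dots,0$, choose $\theta_j>0$ with
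$$\theta_j\le\theta_{j+1}/2,\qquad B\sqrt{2\theta_j}\le\omega(\theta_{j+1}/2).$$
Let $\delta=\min_{0\le j\le d}\omega(\theta_j/2)$. Put $\theta(q)=\theta_j$ if $q\in\mathcal P$ and $Z^\top q$ has exactly $j$ zero coordinates, and put $\theta(q)=0$ if $q\notin\mathcal P$. Define
$$F(w)=\min_{q\in\Delta}\{q\cdot Zw-H(q)-\theta(q)\}.$$
The minimum is attained because $\theta$ is upper semicontinuous. Point masses show that $F\le\mu$. If $q$ is a minimizer at $w$, then $y=Z^\top q$ satisfies (8).

Write $p=p(w)$ and $\bar h=\bar h(w)$. By (6), $q$ minimizes $J(q')=\mathrm{KL}(q'\|p)-\theta(q')$, so $J(q)\le J(p)\le0$.

Suppose that $q\notin\mathcal P$. Then $q=p$ and $J(q)=0$. If $\|\bar h\|_1<\gamma+\delta$, Lemma III.1 with $\mathcal K=\emptyset$ gives $q'\in\mathcal P$ with $J(q')<\theta_0/2-\theta_0<0$. This contradicts minimality, so (A) holds.

Suppose that $q\in\mathcal P$. Equality in (5) gives $\operatorname{sign}y_k=w_k^*$ whenever $y_k\ne0$. Let $\mathcal K$ be the set of zero coordinates of $y$, and let $j=|\mathcal K|<d$. Since $\mathrm{KL}(q\|p)\le\theta_j$, Pinsker's inequality gives
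$$\|y-\bar h\|_1\le B\sqrt{2\theta_j}\le\omega(\theta_{j+1}/2).$$
Assume that $w_k^*\bar h_k<\delta$ for some $k\notin\mathcal K$. Since also $w_k^*\bar h_k\ge-\|y-\bar h\|_1$, we have $|\bar h_k|\le\omega(\theta_{j+1}/2)$. Lemma III.1 then applies to $p$ and $\mathcal K\cup\{k\}$. It gives $q'$ with
$$J(q')<\theta_{j+1}/2-\theta_{j+1}\le-\theta_j\le J(q).$$
This again contradicts minimality, so (B) holds. ∎

## IV. Convergence Rates

We first apply Lemma III.2 to sign methods. For Adam, we then compare both the norm and the margin of the iterate with the distance traveled at the common speed.

**Theorem IV.1.** For every sign method and large $T$,
$$\Gamma_T\le\frac{C_0}{\sum_{t<T}\eta_t}.$$
In particular, every constant step $\eta<\eta_*$ gives $\Gamma_T=O(1/T)$.

*Proof.* Let $t$ be large, and take $y$ from Lemma III.2 at $w_{t+1}$. We use (7) and Corollary II.1(a). In case (A),
$$y\cdot u_t\ge\gamma+\delta-O(\eta_t)-o(1)\ge\gamma.$$
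In case (B), $u_{t,k}=\operatorname{sign}y_k$ whenever $y_k\ne0$, so $y\cdot u_t=\gamma$.

By (8), $F(w_{t+1})\ge F(w_t)+\gamma\alpha_t$ in both cases. Hence
$$\gamma\|w_T\|_\infty\ge\mu(w_T)\ge\gamma\sum_{t<T}\alpha_t-C_0.$$
The claim follows because $\|w_T\|_\infty\le\|w_0\|_\infty+\sum_{t<T}\alpha_t$. ∎

For Adam, fix a large time $t_0$ and let $R_T=\sum_{t_0\le t<T}\eta_t\rho_t$.

**Lemma IV.1.** For Adam and $T>t_0$, $\ \|w_T\|_\infty\le R_T+C_0+C\sum_{t<T}\eta_t^3$.

*Proof.* By Corollary II.1(b), there is a constant $M$ with $\Psi_{t,k}\le M$ for $t\ge t_0$. Since $\eta_t$ is nonincreasing, summation by parts gives
$$\sum_{t_0\le t<T}\eta_t(\Psi_{t,k}-\Psi_{t-1,k})\le\eta_{t_0}(M-\Psi_{t_0-1,k})\le C_0.$$
By (3) and $D_{t,k}\ge0$, we have $\sum_{t_0\le t<T}\eta_t|u_{t,k}|\le R_T+C_0$. Replacing $\eta_t$ by $\alpha_t$ adds at most $U\sum_{t<T}\eta_t^3$. ∎

**Lemma IV.2.** For Adam and $T>t_0$, $\ \mu(w_T)\ge\gamma R_T-C_0-C\sum_{t<T}\eta_t^3$.

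*Proof.* We remove the telescoping term in (3) by shifting the iterate. This term can be unbounded below, so we truncate it first. Put
$$\psi_{t,k}=\kappa\log\max\Big\{\frac{\sqrt{V_{t,k}}}{S_t},\frac\delta4\Big\},\qquad\tilde w_{t+1}=w_{t+1}-\eta_t\,w^*\odot\psi_t.$$
Corollary II.1(b) gives $\psi_t=O(1)$ and $\psi_t-\psi_{t-1}=O(\eta_t)$. With $\tilde u_t=u_t-w^*\odot(\psi_t-\psi_{t-1})$, we have
$$\tilde w_{t+1}-\tilde w_t=\eta_t\tilde u_t+O(\eta_t^3+\eta_{t-1}-\eta_t).\tag{9}$$
Take $y$ from Lemma III.2 at $\tilde w_{t+1}=w_t+O(\eta_t)$. We claim that
$$y\cdot\tilde u_t\ge\gamma\rho_t-C\eta_t^2.\tag{10}$$

In case (A), (7) and Corollary II.1(a) give $y\cdot\tilde u_t\ge\gamma+\delta-O(\eta_t)-o(1)$. This exceeds $\gamma\rho_t$ when $\eta_*$ is small and $t_0$ is large.

In case (B), consider $k$ with $y_k\ne0$. By (7), $w_k^*h_{t,k}\ge\delta/2$. Corollary II.1 shows that $u_{t,k}$ has sign $w_k^*$ and that the truncation is inactive at times $t-1$ and $t$. It also gives
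$$|u_{t,k}|=1+O(\eta_t),\qquad\frac{\hat v_{t,k}-m_{t,k}^2}{v_{t,k}}=O(\eta_t^2),\qquad\frac{v_{t,k}}{V_{t-1,k}}=1+O(\eta_t).$$
Thus $D_{t,k}=O(\eta_t^2)$ by (4). By (3), $y_k\tilde u_{t,k}=|y_k|(\rho_t-D_{t,k})$. Summing over $k$ proves (10).

Since $\|y\|_1\le B$, equations (8)–(10) give
$$F(\tilde w_{t+1})-F(\tilde w_t)\ge\gamma\eta_t\rho_t-C(\eta_t^3+\eta_{t-1}-\eta_t).$$
Sum over $t_0\le t<T$ and use $\mu(w_T)\ge\mu(\tilde w_T)-C\ge F(\tilde w_T)-C$. ∎

**Theorem IV.2.** For Adam and large $T$,
$$\Gamma_T\le\frac{C_0+C\sum_{t<T}\eta_t^3}{\sum_{t<T}\eta_t}.$$

*Proof.* The two lemmas give
$$\gamma\|w_T\|_\infty-\mu(w_T)\le C_0+C\sum_{t<T}\eta_t^3.$$
Since $\rho_t=1+O(\eta_t)$ and $\eta_*$ is small, Lemma IV.2 also gives $\|w_T\|_\infty\ge\mu(w_T)/\gamma\ge\frac12\sum_{t<T}\eta_t$ for large $T$. ∎

**Corollary IV.1.** For Adam with $\eta_t=\eta_0(t+1)^{-a}$,
$$\Gamma_T=\begin{cases}O(T^{-2a}),&0<a<1/3,\\ O(T^{-2/3}\log T),&a=1/3,\\ O(T^{a-1}),&1/3<a<1,\\ O(1/\log T),&a=1.\end{cases}$$
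For a constant step $\eta<\eta_*$, $\ \limsup_T\Gamma_T\le C\eta^2$.

## V. Lower Bounds

### A. The Dataset

We use the exponential loss, the initial point $w_0=0$ and the examples
$$z_1=z_2=(1,1,0,N),\qquad z_3=(1,0,2,-N).$$
The number $N\ge3U+2$ depends only on $\beta_1,\beta_2$. The average of $z_1$ and $z_3$ has $\ell_1$ norm $5/2$, and $(1,1,1,\frac1{2N})$ has margin $5/2$. Hence $\gamma=5/2$.

Let $a_t^+=2e^{-z_1\cdot w_t}$, $a_t^-=e^{-z_3\cdot w_t}$ and $x_t=\frac12\log(a_t^+/a_t^-)$. Then $S_t=a_t^++a_t^-$ and
$$g_t=\big(S_t,\ a_t^+,\ 2a_t^-,\ NS_t\tanh x_t\big).$$
In particular, no coordinate of $g_0$ is zero. The imbalance $x_t$ evolves as
$$x_{t+1}=x_t-\alpha_tf_t,\qquad f_t:=\tfrac12u_{t,2}-u_{t,3}+Nu_{t,4}.\tag{11}$$
The margin is $\mu(w_t)=w_{t,1}+\frac12w_{t,2}+w_{t,3}-|x_t-\frac12\log2|$. Therefore
$$\gamma\|w_t\|_\infty-\mu(w_t)\ge\big|x_t-\tfrac12\log2\big|+\tfrac12\max\{0,\ 2w_{t,1}-w_{t,2}-w_{t,3}\}.\tag{12}$$

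**Lemma V.1.** For Adam and for sign methods, $x_t=O(\eta_t)$ for large $t$.

*Proof.* By (11), $|x_{t+1}-x_t|\le C_1\eta_t$. Enlarge $C_1$ so that, by Corollary II.1(a), $|x_t|\ge C_1\eta_t$ implies $u_{t,4}\operatorname{sign}x_t\ge1/2$. In that case $f_t\operatorname{sign}x_t\ge(N-3U)/2\ge1$, and the step does not cross zero. Hence $|x_{t+1}|\le|x_t|-\eta_t/2$.

Since $\sum\eta_t=\infty$, we have $|x_t|<C_1\eta_t$ at some large time. The bound $|x_t|\le3C_1\eta_t$ then persists. Indeed, it implies $|x_{t+1}|\le\max\{2C_1,\,3C_1-\frac12\}\eta_t$, and $\eta_{t+1}/\eta_t\to1$. ∎

**Theorem V.1.** On this dataset, Adam and all sign methods satisfy $\Gamma_T\ge c/\sum_{t<T}\eta_t$ for large $T$.

*Proof.* By Lemma V.1, the right side of (12) is eventually at least $1/4$. Also $\|w_T\|_\infty\le C\sum_{t<T}\eta_t$ for large $T$. ∎

Thus Theorem IV.1 is tight, and so is Theorem IV.2 whenever $\sum\eta_t^3<\infty$.

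### B. The Cost of Oscillation

For the rest of this section we consider Adam with $\beta_1>0$. We assume that $\eta_0<1$ and $\eta_{2t}\ge\eta_t/2$. The second condition holds for all the schedules in Corollary IV.1. Fix any $K\ge4$, and let
$$\alpha_t=\eta_t+\xi_t\eta_t^K,\tag{13}$$
where the $\xi_t$ are independent and uniform on $\{0,1\}$. The perturbation serves to exclude finely tuned trajectories on which $x_t$ stops oscillating.

Constants, including $\eta_*$, may now depend on $K$. Since $\eta_t\le\alpha_t\le2\eta_t$ for all $t$, Lemma II.1, Corollary II.1(a)–(b) and Lemma V.1 hold from a deterministic time on, for every realization of $\xi$. From that time on,
$$h_t=(1,\tfrac12,1,0)+O(\eta_t),\qquad u_{t,k}=1+O(\eta_t)\quad(k\le3).\tag{14}$$

**Lemma V.2.** For a large deterministic $t_0$ and all $T>t_0$,
$$2w_{T,1}-w_{T,2}-w_{T,3}\ge\sum_{t_0\le t<T}\big[c\,\eta_t(x_t-x_{t-1})^2-C\eta_t^4\big]-C_0.$$

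*Proof.* Fix a large $t$. For $k\le3$, define a sequence $\zeta^{(k)}$ by $\zeta^{(k)}_j=g_{t-j,k}/g_{t,k}-1$, $j\ge0$. By (2) and (14), $\|\zeta^{(k)}\|=O(\eta_t)$ in the norm $\|\zeta\|^2=\sum_j(j+1)\beta^j\zeta_j^2$.

Let $E_1,E_2,E_3$ denote averages over $j$ with the weights of $m_t$, $v_t$ and $V_{t-1}$, respectively. With $\zeta=\zeta^{(k)}$,
$$\frac{m_{t,k}}{g_{t,k}}=1+E_1\zeta,\qquad\frac{v_{t,k}}{g_{t,k}^2}=1+2E_2\zeta+O(\eta_t^2),\qquad\frac{V_{t-1,k}}{g_{t,k}^2}=1+2E_3\zeta+O(\eta_t^2).$$
Substituting in (4) gives $D_{t,k}=Q(\zeta^{(k)})+O(\eta_t^3)$, where
$$Q(\zeta)=\tfrac12(E_1\zeta-E_2\zeta)^2+\tfrac12E_1\big[(\zeta-E_1\zeta)^2\big]+2\varphi''(1)(E_2\zeta-E_3\zeta)^2.$$
This quadratic form is bounded in the norm above, and its three terms are nonnegative.

Since $g_{s,1}=g_{s,2}+\frac12g_{s,3}$ for every $s$, we have $\zeta^{(1)}=h_{t,2}\zeta^{(2)}+(1-h_{t,2})\zeta^{(3)}$. By (14), this is within $O(\eta_t^2)$ of $(\zeta^{(2)}+\zeta^{(3)})/2$. The parallelogram law gives
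$$D_{t,2}+D_{t,3}-2D_{t,1}=\tfrac12Q\big(\zeta^{(2)}-\zeta^{(3)}\big)+O(\eta_t^3).$$
The variance term shows that $Q(\zeta)\ge\frac12\beta_1(1-\beta_1)^2(\zeta_1-\zeta_0)^2$. For $\zeta=\zeta^{(2)}-\zeta^{(3)}$ we have $\zeta_0=0$ and
$$\zeta_1=\frac{a_{t-1}^-}{a_t^-}\big(e^{2(x_{t-1}-x_t)}-1\big)=2(x_{t-1}-x_t)\big(1+O(\eta_t)\big).$$

Put $\Lambda_t=2\Psi_{t,1}-\Psi_{t,2}-\Psi_{t,3}$, which is bounded by (14) and Corollary II.1(b). The common speed cancels in (3), and we obtain
$$2u_{t,1}-u_{t,2}-u_{t,3}\ge\Lambda_t-\Lambda_{t-1}+c(x_t-x_{t-1})^2-C\eta_t^3.$$
Multiply by $\eta_t$ and sum. The terms in $\Lambda$ have a bounded sum by summation by parts. Replacing $\eta_t$ by $\alpha_t$ on the left costs $O(\eta_t^4)$ per step. ∎

### C. Persistence of Oscillation

Call a time $t$ *quiet* if $|f_t|\le\epsilon$, where $\epsilon>0$ is chosen below. At any other time, $|x_{t+1}-x_t|\ge\epsilon\eta_t$. Define
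$$\sigma_t=\sqrt{v_{t,4}},\qquad b_t=\frac{g_{t,4}}{\sigma_t},\qquad b_*=\frac{1-\beta_1/\sqrt{\beta_2}}{1-\beta_1}>0,\qquad\lambda=\frac{1+\sqrt{\beta_2}}2<1.$$

**Lemma V.3.** Let $N$ be large enough and $\epsilon$ small enough, depending only on $\beta_1,\beta_2$. If $t$ is large and $t-1,t,t+1$ are quiet, then
$$0<x_{t+1}\le\lambda x_t,\qquad\frac{b_*}{4N}\le b_{t+1}\le\frac{b_*}{N}.$$

*Proof.* At a quiet time $s$, (11) and (14) give $|2Nu_{s,4}-1|\le3\epsilon$, provided that $\eta_*$ is small. The moment recursions can be written as
$$u_{s,4}=\beta_1\frac{\sigma_{s-1}}{\sigma_s}u_{s-1,4}+(1-\beta_1)b_s,\qquad1=\beta_2\frac{\sigma_{s-1}^2}{\sigma_s^2}+(1-\beta_2)b_s^2.$$
Let $s\in\{t,t+1\}$. The constants in the following estimates depend only on $\beta_1,\beta_2$. The second equation gives $\sigma_{s-1}/\sigma_s\le\beta_2^{-1/2}$, so the first gives $b_s=O(1/N)$. Substituting back,
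$$\frac{\sigma_s}{\sigma_{s-1}}=\sqrt{\beta_2}+O(N^{-2}),\qquad2Nb_s=b_*+O(\epsilon+N^{-2}).$$
This proves the bounds on $b_{t+1}$. It also shows that $g_{t,4}$ and $g_{t+1,4}$ are positive, with $g_{t+1,4}/g_{t,4}=\sqrt{\beta_2}+O(\epsilon+N^{-2})$.

Finally, $g_{s,4}=NS_s\tanh x_s$. By Lemmas II.1 and V.1, $x_{t+1}/x_t$ differs from this ratio by a factor $1+O(\eta_t)$, whose constant may depend on $N$. Choosing $\eta_*$ after $N$ and $\epsilon$ completes the proof. ∎

We fix such $N$ and $\epsilon$, requiring also that $Ub_*/N\le(1-\beta_1)/2$. Note that $\xi_0,\dots,\xi_{t-1}$ determine $x_s$ and $f_s$ for $s\le t$.

**Lemma V.4.** Let $t$ be large, and fix $\xi_0,\dots,\xi_{t-1}$. Suppose that $t-1$ and $t$ are quiet and $|x_t|\le\eta_t^{K+1}$. Then the conditional probability that $t+1$ and $t+2$ are both quiet is at most $1/2$.

*Proof.* It suffices to show that the two values of $\xi_t$ cannot both have such a continuation. Suppose that they do, and mark the resulting quantities by superscripts $0$ and $1$. In both cases, Lemma V.3 gives $0<x_{t+2}<x_{t+1}\le\lambda x_t$. By (11),
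$$|f_{t+1}^0|,\ |f_{t+1}^1|\le x_t/\eta_{t+1}\le2\eta_t^K.\tag{15}$$

On the other hand,
$$x_{t+1}^1=x_{t+1}^0-\eta_t^{K-1}(x_t-x_{t+1}^0)\le\big(1-(1-\lambda)\eta_t^{K-1}\big)x_{t+1}^0.$$
The two values of $w_{t+1}$ differ by $O(\eta_t^K)$. So do the two values of $\log g_{t+1,k}$ for each $k\le3$, including $\log S_{t+1}$. For small $x>0$, the derivative of $\log\tanh x$ with respect to $\log x$ is at least $1/2$. Hence
$$\log g_{t+1,4}^0-\log g_{t+1,4}^1\ge c\,\eta_t^{K-1}.$$

Hold the earlier gradients fixed, and view $u=u_{t+1,k}$ as a function of $G=g_{t+1,k}>0$. With $b=G/\sqrt{v_{t+1,k}}$,
$$\frac{\partial u}{\partial\log G}=b\big[(1-\beta_1)-(1-\beta_2)bu\big].$$
This derivative is bounded, because $b\le(1-\beta_2)^{-1/2}$ and $|u|\le U$. Thus the two values of $u_{t+1,k}$ differ by $O(\eta_t^K)$ for $k\le3$.

For $k=4$, the quantity $b$ is increasing in $G$. By Lemma V.3, it lies in $[b_*/(4N),\,b_*/N]$ for all $G$ between the two values. There the derivative is at least $b_*(1-\beta_1)/(8N)$. Consequently,
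$$f_{t+1}^0-f_{t+1}^1\ge c\,\eta_t^{K-1}-C\eta_t^K.$$
This contradicts (15) when $\eta_*$ is small. ∎

**Theorem V.2.** Let $0<\beta_1\le\beta_2<1$. Let the nominal schedule satisfy Assumption 1, $\eta_0<1$ and $\eta_{2t}\ge\eta_t/2$. On the dataset above, Adam with the steps (13) almost surely satisfies, for large $T$,
$$\Gamma_T\ge\frac{c}{\sum_{t<T}\eta_t}\max\Big\{1,\ \sum_{t<T}\frac{\eta_t^3}{\log(1/\eta_t)}-C_0\Big\}.$$
Here $C_0$ is random and finite, and $c>0$ depends only on $\beta_1,\beta_2,K$.

*Proof.* Divide the times from a large $t_0$ on into consecutive blocks. A block starting at $s$ has length $\ell=\lceil C_2\log(1/\eta_s)\rceil$. The condition $\eta_{2t}\ge\eta_t/2$ implies $\log(1/\eta_s)\le\log s+C_0$. Hence $\ell\le s$, and $\eta_r\ge\eta_s/2$ for $s\le r\le s+\ell$.

Let $t=s+\ell-3$, so that $t+2$ is the last time in the block. If $s,\dots,t$ are all quiet, Lemmas V.1 and V.3 give
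$$|x_t|\le C\lambda^{\ell-4}\eta_s\le\eta_t^{K+1},$$
provided that $C_2$ is large. Lemma V.4 then applies. Therefore, conditionally on the outcomes of the earlier blocks, each block contains a time that is not quiet with probability at least $1/2$.

Let $I_i$ be the indicator of this event for the $i$th block, which starts at $s_i$. By the strong law for bounded martingale differences, almost surely $\sum_{i\le j}I_i\ge j/3-C_0$ for all $j$. The weights $\eta_{s_i}^3$ are nonincreasing, so summation by parts gives
$$\sum_{i\le j}\eta_{s_i}^3I_i\ge\frac13\sum_{i\le j}\eta_{s_i}^3-C_0.$$
A time $r$ in block $i$ that is not quiet satisfies $\eta_{r+1}(x_{r+1}-x_r)^2\ge\epsilon^2\eta_{s_i}^3/8$. Also, the sum of $\eta_r^3/\log(1/\eta_r)$ over block $i$ is at most $C\eta_{s_i}^3$. Hence
$$\sum_{t_0\le t<T}\eta_t(x_t-x_{t-1})^2\ge c\sum_{t_0\le t<T}\frac{\eta_t^3}{\log(1/\eta_t)}-C_0.$$
For small $\eta_*$, this absorbs the terms $C\eta_t^4$ in Lemma V.2. The result follows from (12), the bound $\|w_T\|_\infty\le2U\sum_{t<T}\eta_t$ and Theorem V.1. ∎

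**Corollary V.1.** In the setting of Theorem V.2, the following hold almost surely.

1. If $\eta_t=\eta_0(t+1)^{-a}$ with $0<a<1/3$, then $\Gamma_T=\Omega(T^{-2a}/\log T)$.
2. If $\eta_t=\eta<\eta_*$, then
$$\frac{c\,\eta^2}{\log(1/\eta)}\le\liminf_T\Gamma_T\le\limsup_T\Gamma_T\le C\eta^2.$$
3. For each admissible nominal schedule, $\Gamma_T=\Omega\big(T^{-2/3}(\log T)^{-1/3}\big)$.

*Proof.* The first two claims follow from Theorems V.2 and IV.2. For the third, let $X=\sum_{t<T}\eta_t^3$. Hölder's inequality gives $\sum_{t<T}\eta_t\le T^{2/3}X^{1/3}$. Since $\log(1/\eta_t)\le\log T+C_0$ for $t<T$, the maximum in Theorem V.2 is $\Omega(1+X/\log T)$. Finally, $1+X/\log T\ge(X/\log T)^{1/3}$. ∎

## VI. Conclusion

On every separable dataset, Adam with steps of order $t^{-a}$ approaches the maximum $\ell_\infty$-margin with exponent at least $\min\{2a,1-a\}$. This doubles the best known exponent from $1/3$ to $2/3$. The remaining loss comes from the different relative fluctuations of the gradient coordinates. Sign methods do not incur it, and they attain the rate $1/t$ with a constant step.

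The upper bound is tight up to a constant for $a>1/3$. For $a\le1/3$, our lower bound loses a logarithm, and for $a<1/3$ it relies on the perturbation (13). We have not proved it for the exactly unperturbed schedule in that range. The lower bounds also use the exponential loss only. Removing these restrictions, making the constants explicit and treating mini-batch gradients remain open.

## References

[1] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," ICLR, 2015.

[2] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro, "The implicit bias of gradient descent on separable data," *JMLR*, 2018.

[3] C. Zhang, D. Zou and Y. Cao, "The implicit bias of Adam on separable data," NeurIPS, 2024.

[4] C. Fan, M. Schmidt and C. Thrampoulidis, "Implicit bias of spectral descent and Muon on multiclass separable data," arXiv:2502.04664, 2025.

[5] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar, "signSGD: Compressed optimisation for non-convex problems," ICML, 2018.

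[6] X. Chen et al., "Symbolic discovery of optimization algorithms," NeurIPS, 2023.

[7] M. Telgarsky, "Margins, shrinkage, and boosting," ICML, 2013.

[8] S. Gunasekar, J. Lee, D. Soudry and N. Srebro, "Characterizing implicit bias in terms of optimization geometry," ICML, 2018.

[9] M. S. Nacson et al., "Convergence of gradient descent on separable data," AISTATS, 2019.

[10] Z. Ji and M. Telgarsky, "Characterizing the implicit bias via a primal-dual analysis," ALT, 2021.

[11] B. Wang et al., "Does momentum change the implicit regularization on separable data?" NeurIPS, 2022.

[12] C. Fan and C. Szepesvári, "On the two faces of Adam in separable linear classification," arXiv:2609.33904, 2026.

[13] J. Li, X. Tang and D. Zou, "The implicit bias of steepest descent with mini-batch stochastic gradient," arXiv:2602.11557, 2026.

[14] S. Xie and Z. Li, "Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization," ICML, 2024.

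[15] M. D. Cattaneo, J. M. Klusowski and B. Shigida, "On the implicit bias of Adam," ICML, 2024.

[16] L. Balles and P. Hennig, "Dissecting Adam: The sign, magnitude and variance of stochastic gradients," ICML, 2018.

[17] C. Rudin, R. E. Schapire and I. Daubechies, "Analysis of boosting algorithms using the smooth margin function," *Annals of Statistics*, 2007.

[18] S. Shalev-Shwartz and Y. Singer, "On the equivalence of weak learnability and linear separability: New relaxations and efficient boosting algorithms," COLT, 2008.

[19] S. Bock and M. Weiß, "Non-convergence and limit cycles in the Adam optimizer," ICANN, 2019.
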